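\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ur}{\underline{r}}
\newcommand{\uz}{\underline{z}}
\newcommand{\uk}{\underline{k}}
\newcommand{\ok}{\overline{k}}

\title{Profits of Prejudiced Algorithms:\\ Sharp Conditions for a Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm screens applicants with one of two algorithms trained on a prejudiced human's decisions. One predicts qualification among past hires, and the other imitates the human. Jin (2022) showed that their profits cross at a single level of prejudice under a regularity assumption, and suggested that the assumption may always hold. We show that it can fail even for Gaussian signals. We then replace it with necessary and sufficient conditions, for private evidence that is conditionally independent of the recorded data. If records are Gaussian, exponential or gamma and hiring everyone is unprofitable, a single switch is guaranteed exactly when the firm's loss-to-gain ratio is at most an explicit constant. The constant is $1$ for arbitrary private evidence, $1/(\sqrt e-1)\approx1.54$ for monotone evidence, and about $14.49$ for Gaussian evidence.

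\medskip\noindent\textit{Keywords: algorithmic fairness, selective labels, bias reversal, single crossing}
\end{abstract}

\section{Introduction}

A firm that automates hiring must decide what its algorithm should predict. Suppose its data come from a human who was prejudiced against a group of applicants. The firm can predict qualification among those whom the human hired, which gives an algorithm $s_1$. It can also predict the human's decision, which gives an algorithm $s_2$. Rambachan and Roth (2020) showed that more prejudice makes $s_1$ more lenient (``bias reversal'') and $s_2$ more severe (``bias in, bias out'').

Jin (2022, Theorem 3.11 and Corollary 3.12) compared the resulting profits. He found that when hiring everyone loses money, $s_1$ earns more below a unique level of prejudice and $s_2$ earns more above it. His theorem assumes monotone likelihood ratios (his Assumption 2.1), that $s_1$ is strictly increasing in the recorded signal (his Assumption 3.3), and a regularity condition (his Assumption 3.9). The last is equivalent to saying that $s_2$ beats $s_1$ at every level of prejudice beyond the one at which the profit of $s_2$ peaks. It therefore assumes the conclusion on the range where both profits fall. Jin expected it to hold under natural parametric conditions, and raised the possibility that it always holds.

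We determine when the conclusion is true. Call the recorded signal the \emph{r\'esum\'e} and the human's private evidence the \emph{interview}. Let $v_q$ be the firm's gain from a qualified hire and $v_u$ its loss from an unqualified one. Informally, the main result reads as follows.

\begin{theorem}[Lemma \ref{lem:bal}, Theorem \ref{thm:main}]
Suppose that hiring everyone is not profitable, that the r\'esum\'e is Gaussian, exponential or gamma, and that the interview evidence is independent of it given qualification. As prejudice grows, the better algorithm switches exactly once, from $s_1$ to $s_2$,
\begin{itemize}
\item for every interview if and only if $v_u/v_q\le1$;
\item for every interview that makes $s_1$ monotone if and only if $v_u/v_q\le1/(\sqrt e-1)$;
\item for every Gaussian interview if and only if $v_u/v_q\le\Phi(K)/\Phi(-K)\approx14.49$.
\end{itemize}
Here $\Phi$ is the standard normal distribution function and $K=\min_t\{2\Phi'(t)/\Phi(-t)-t\}$. Above each bound, some interview in the class produces at least three switches.
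\end{theorem}

The first bound dispenses with both of Jin's Assumptions 3.3 and 3.9. The third covers jointly Gaussian signals with a common covariance matrix, whatever their correlation. Three further results complete the picture. Theorem \ref{thm:resume} characterizes all r\'esum\'es that give a single switch against every interview, or against every monotone one. Theorem \ref{thm:interview} characterizes the strictly monotone interviews that do so against every r\'esum\'e, and shows that all others allow arbitrarily many switches. It also treats firms for which hiring everyone is profitable. Finally, our independence condition is not among Jin's hypotheses, but Proposition \ref{prop:dep} shows that some restriction on dependence is unavoidable. Without one, a single switch can fail for every payoff ratio and every r\'esum\'e.

The idea of the proofs is that the errors of the two algorithms are linked. On the range in question, $s_2$ rejects some profitable applicants and $s_1$ hires some unprofitable ones. For $s_2$ to reject a good r\'esum\'e, the human must often turn down its holders. If the human is more lenient than the firm, this requires an informative interview, and an informative interview inflates $s_1$. We compute this trade-off exactly and compare the costs of the two errors.

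The closest earlier work is Jin (2022), whose model we use and whose theorem has not, to our knowledge, been strengthened since. That model joins the taste-based discrimination of Becker (1957) to the screening framework of Coate and Loury (1993). Its data have selective labels in the sense of Lakkaraju et al.\ (2017). Work on such data, including De-Arteaga, Dubrawski and Chouldechova (2018), Chen, Li and Mao (2023), and Liu, Molinari and Velez (2026), concerns learning and identification rather than the ranking of these two algorithms. Some of our tools come from other fields. Monotonicity of $s_1$ turns out to be the increasing hazard ratio property that Herrera and H\"orner use in social learning. Its link with log-concave log-likelihood ratios appears in Smith, S{\o}rensen and Tian (2021). Our extremal monotone interview is modeled on the truncated exponential laws of reliability theory; see Barlow and Marshall (1964), and Sengupta and Das (2016) for related sharp bounds.

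Section \ref{sec:model} sets out the model and Section \ref{sec:profits} states the results on profits. Section \ref{sec:ex} gives examples, including an explicit Gaussian counterexample. Section \ref{sec:close} closes, and the Appendix contains the proofs.

\section{A Two-Stage Model}\label{sec:model}

\subsection{Environment and Information Structure}

An applicant is qualified ($Q=1$) with probability $\pi\in(0,1)$ and otherwise unqualified ($Q=0$). The human sees signals $\Theta$ and $\Gamma$, which may be vectors, and only $\Theta$ is recorded. A qualified hire pays $x_q>0$ to the human and $v_q>0$ to the firm. An unqualified hire costs them $x_u>0$ and $v_u>0$. Rejection pays zero. Put
\[
\beta:=\frac{v_u}{v_u+v_q},\qquad p(r):=\frac{\beta e^r}{\beta e^r+1-\beta}.
\]
The firm breaks even at the belief $p(0)=\beta$. Jin's condition $v_u(1-\pi)>v_q\pi$ reads $\pi<\beta$. Define $R$ and $Z$ by
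\[
\P(Q=1\mid\Theta)=p(R),\qquad \kappa:=\P(Q=1\mid\Theta,\Gamma)=p(R+Z).
\]
Thus $R$ measures the r\'esum\'e in log-odds relative to break-even, and $Z$ is the log-likelihood ratio of $\Gamma$ given $\Theta$. The following holds throughout, except that Proposition \ref{prop:dep} drops part (b).

\begin{assumption}\label{as}
(a) $R$ has a density $f$ that is positive and continuous on $(\ur,\infty)$ and zero elsewhere, where $-\infty\le\ur<0$.

(b) Given $Q$, the variable $Z$ is independent of $\Theta$. Its conditional densities $g_q,g_u$ are positive and continuous on $(\uz,\infty)$ and zero elsewhere, where $\uz\ge-\infty$.
\end{assumption}

We call $f$ the \emph{r\'esum\'e} and $(g_q,g_u)$ the \emph{interview}. They satisfy $\int pf=\pi$ and $g_q(z)=e^zg_u(z)$. Conversely, any such densities arise from the signals $\Theta=R$ and $\Gamma=Z$. The likelihood ratio of these signals is proportional to $e^{\theta+\gamma}$, so they satisfy Jin's Assumption 2.1.

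The independence in (b) holds when $\Theta$ and $\Gamma$ are independent given $Q$. It also holds when $(\Theta,\Gamma)$ is Gaussian given $Q$, with a nonsingular covariance matrix that does not depend on $Q$. Indeed, $Z$ is then the log-likelihood ratio of the residual of $\Gamma$ after regression on $\Theta$. If that residual is informative, $Z$ has law $N(d^2/2,d^2)$ when $Q=1$ and $N(-d^2/2,d^2)$ when $Q=0$, for some $d>0$. We call this the \emph{Gaussian interview of strength $d$}.

\subsection{First Stage: Human Prediction}

A human with prejudice $\tau\in(-x_u,x_q)$ accepts ($A=1$) when $\kappa x_q-(1-\kappa)x_u>\tau$. Equivalently,
\[
R+Z>k,\qquad k:=\log\frac{v_q(x_u+\tau)}{v_u(x_q-\tau)}.
\]
The map $\tau\mapsto k$ is an increasing bijection onto $\mathbb R$, so we measure prejudice by $k$. At $k=0$ the human applies the firm's own standard.

\subsection{Second Stage: Algorithmic Prediction}

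The scores are $s_1=\E[Q\mid\Theta,A=1]$ and $s_2=\E[A\mid\Theta]$. The firm hires when its chosen score exceeds $\beta$. Let $S_q,S_u$ be the survival functions of $g_q,g_u$, and set
\[
H(z):=\log\frac{S_q(z)}{S_u(z)},\qquad M(z):=H(z)-z.
\]
By Bayes' rule, an applicant with $R=r$ receives the scores
\begin{align}
s_1(r,k)&=p\bigl(r+H(k-r)\bigr)=p\bigl(k+M(k-r)\bigr),\label{eq:s1}\\
s_2(r,k)&=p(r)S_q(k-r)+(1-p(r))S_u(k-r).\label{eq:s2}
\end{align}
Neither expression involves $f$.

\begin{lemma}\label{lem:basic}
(i) $H$ is continuous, nonnegative and nondecreasing, with $H(-\infty)=0$ and $H(z)>z$. Also $H(z)>0$ for $z>\uz$.

(ii) There is an increasing homeomorphism $b$ of $\mathbb R$ such that $s_2(r,k)-\beta$ has the sign of $r-b(k)$.
\end{lemma}

\begin{defn}[Monotone Interview]
An interview is \emph{monotone} if $M$ is nonincreasing, and \emph{strictly monotone} if $M$ is strictly decreasing.
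\end{defn}

By \eqref{eq:s1}, these conditions say that $s_1$ is weakly or strictly increasing in $r$. The strict version is Jin's Assumption 3.3.

\begin{lemma}\label{lem:mono}
An interview is monotone if and only if $\Psi(z):=\E[(1-e^{z-Z})_+\mid Q=1]$ is log-concave. This holds whenever $g_q$ is log-concave. Gaussian interviews are strictly monotone and have $\inf M=0$.
\end{lemma}

Both lemmas are proved in Appendix A.

\section{Profits}\label{sec:profits}

By the strong law of large numbers, the average profit of $s_i$ over independent applicants converges almost surely to $(v_q+v_u)U_i(k)$, where
\[
U_i(k):=\E\bigl[(p(R)-\beta)\,\mathbf 1\{s_i(R,k)>\beta\}\bigr].
\]
We study the sign of $D:=U_2-U_1$. The value of hiring above a cutoff $t$ is
\[
V(t):=\int_t^\infty(p(r)-\beta)f(r)\,dr.
\]
It equals $\pi-\beta$ on $[-\infty,\ur]$, increases strictly on $(\ur,0]$, and decreases strictly to $0$ on $[0,\infty)$. Hence $U_2(k)=V(b(k))$ peaks at $k_0:=b^{-1}(0)$. Since $s_1$ hires every $r>0$, for each $a\ge0$ we have
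\begin{equation}\label{eq:sand}
\begin{aligned}
U_1(k)&\le V(-a)&&\text{if $s_1$ hires every $r>-a$,}\\
U_1(k)&\ge V(-a)&&\text{if $s_1$ hires no $r<-a$.}
\end{aligned}
\end{equation}
In this notation, Jin's Assumption 3.9 says that $D>0$ on $(k_0,\infty)$.

\begin{defn}[Switching]
The ranking \emph{switches once} if there are real numbers $\uk\le\ok$ such that $D<0$ below $\uk$, $D>0$ above $\ok$, and both algorithms hire almost everyone on $(\uk,\ok)$. It \emph{switches at least three times} if $D$ takes the signs $-,+,-,+$ at four increasing values of $k$.
\end{defn}

The middle interval is needed only for r\'esum\'es that are bounded below, such as exponential ones. Part (i) of the next proposition adapts Jin's argument for low levels of prejudice.

\begin{proposition}\label{prop:red}
(i) $D$ is nondecreasing on $(-\infty,k_0]$, negative near $-\infty$, and positive at $k_0$.

(ii) For $k\ge0$, algorithm $s_1$ hires everyone.

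(iii) The ranking switches once if and only if $\pi\le\beta$ and $D(k)>0$ whenever $k_0<k<0$. If $\pi\le\beta$ and $D(k)<0$ for some $k>k_0$, it switches at least three times.

(iv) If the ranking switches once and $\ur=-\infty$, then $\uk=\ok$. If the interview is strictly monotone, then $D$ is continuous.
\end{proposition}

All results of this section are proved in Appendix B. We next describe the trade-off between the two errors. Let \emph{class $0$} consist of all interviews and \emph{class $1$} of the monotone ones. For $a,b>0$ and $j\in\{0,1\}$, define
\[
y_0(a,b):=\frac{1-e^{-b}}{1-e^{-a-b}},\qquad y_1(a,b):=\exp\Bigl(-\frac{a}{e^{a+b}-1}\Bigr),
\]
\[
T_j(a,b):=y_j(a,b)\bigl[p(b)+(1-p(b))e^{-a}\bigr],\qquad
\cE_j:=\{(a,b)\in(0,\infty)^2:T_j(a,b)<\beta\}.
\]
The sets $\cE_j$ are open and depend only on $\beta$.

\begin{lemma}\label{lem:trade}
Let the interview be in class $j$, and let $k_0<k<0$. There is $a>0$ such that $(a,b(k))\in\cE_j$ and $s_1$ hires every $r>-a$.
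\end{lemma}

This bound is tight enough to give an exact condition on the r\'esum\'e alone.

\begin{theorem}\label{thm:resume}
Fix the payoffs, a r\'esum\'e with $\pi\le\beta$, and $j\in\{0,1\}$. The ranking switches once for every interview in class $j$ if and only if
\begin{equation}\label{eq:crit}
\E[Q\mid -a<R<b]\le\beta\qquad\text{for all }(a,b)\in\cE_j.
\end{equation}
If \eqref{eq:crit} fails, some interview with smooth positive densities on $\mathbb R$ makes the ranking switch at least three times. For $j=1$ it can be chosen strictly monotone.
\end{theorem}

For the usual families of signals, \eqref{eq:crit} reduces to a bound on $\beta$. Call a signal \emph{standard} if, given $Q$, it is either Gaussian with a common variance or gamma with a common shape of at least one, and the qualified have the larger mean. Exponential signals are standard.

\begin{defn}[Balanced R\'esum\'e]
A r\'esum\'e is \emph{balanced} if $V(-a)\le V(a)$ for every $a>0$.
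\end{defn}

In words, a cutoff that is too low costs at least as much as one that is too high by the same amount. Letting $a\to\infty$ shows that balance implies $\pi\le\beta$. The converse often holds.

\begin{lemma}\label{lem:bal}
Let $f_u$ be the density of $R$ given $Q=0$. If $\pi\le\beta$ and $(\log f_u)'$ is convex on $(\ur,\infty)$, the r\'esum\'e is balanced. In particular, a standard $\Theta$ gives a balanced r\'esum\'e whenever $\pi\le\beta$.
\end{lemma}

Let $\lambda(t):=\Phi'(t)/\Phi(-t)$ and $K:=\min_t\{2\lambda(t)-t\}\approx1.5176$.

\begin{theorem}\label{thm:main}
Assign to each class of interviews the constant $\beta^\star$ below.
\[
\begin{array}{l|c|c}
\text{Interviews}&\beta^\star&\text{Corresponding }v_u/v_q\\\hline
\text{all}&1/2&1\\
\text{monotone}&e^{-1/2}\approx0.6065&\approx1.54\\
\text{Gaussian}&\Phi(K)\approx0.9354&\approx14.49
\end{array}
\]
(i) If $\beta\le\beta^\star$, the ranking switches once for every balanced r\'esum\'e and every interview in the class.

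(ii) If $\beta>\beta^\star$, then for every r\'esum\'e with $\pi\le\beta$, some interview in the class makes the ranking switch at least three times.
\end{theorem}

\begin{corollary}\label{cor}
Suppose $v_u(1-\pi)\ge v_q\pi$.

(i) Let $(\Theta,\Gamma)$ be Gaussian given $Q$ with a common nonsingular covariance matrix, and let $R$ and $Z$ be nonconstant. If $\beta\le\Phi(K)$, profits are equal at exactly one level of prejudice. Below it $s_1$ earns strictly more, and above it $s_2$ does.

(ii) Let $\Theta$ and $\Gamma$ be standard and independent given $Q$. If $\beta\le e^{-1/2}$, the ranking switches once.
\end{corollary}

We now exchange the roles of the two signals, fixing the interview and letting the r\'esum\'e vary.

\begin{theorem}\label{thm:interview}
Fix the payoffs and an interview. Put $k_1:=-\inf M$, and consider the condition
\begin{equation}\label{eq:int}
\beta S_q(k_1)+(1-\beta)S_u(k_1)\ge\beta.
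\end{equation}
(i) If \eqref{eq:int} holds, the ranking switches once for every r\'esum\'e with $\pi\le\beta$. For every r\'esum\'e with $\pi>\beta$, the function $D$ has exactly one zero on $(k_0,\infty)$, where it passes from positive to negative.

(ii) If \eqref{eq:int} fails and the interview is strictly monotone, then for every $\pi\in(0,1)$ and every $N$, some smooth positive r\'esum\'e with prior $\pi$ makes $D$ change sign at least $N$ times.

For a Gaussian interview of any strength, \eqref{eq:int} is equivalent to $v_u\le v_q$.
\end{theorem}

Our last result shows that under unrestricted dependence, no condition on the payoffs and the r\'esum\'e can guarantee a single switch.

\begin{proposition}\label{prop:dep}
Drop Assumption \ref{as}(b). For any payoffs and any r\'esum\'e with $\pi\le\beta$, there are signals $(\Theta,\Gamma)$ with that r\'esum\'e such that the likelihood ratio is continuous and strictly increasing in both signals, both scores are strictly increasing in $\Theta$, and the ranking switches at least three times.
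\end{proposition}

\section{Examples}\label{sec:ex}

Jin's simulations with continuous signals use standard signals with $\pi=1/2$, $x_q=x_u=v_q=5$ and $v_u=6$. Here $\beta=6/11<e^{-1/2}$. Corollary \ref{cor} therefore proves the single switch for the conditionally independent versions of all three designs, and for jointly Gaussian versions. On the other hand $\beta>1/2$. By Theorem \ref{thm:interview}, the same payoffs and prior, with any Gaussian interview, give arbitrarily many crossings for suitable r\'esum\'es.

For a fully Gaussian counterexample, keep $\pi=1/2$ and $x_q=x_u=v_q=5$, and take $v_u=495$, so that $\beta=0.99$. Given $Q$, let $\Theta\sim N(2+2Q,1)$ and $\Gamma\sim N(Q/10,1)$ be independent. Then $R=2\Theta-6-\log99$ and $d=0.1$. At $k=-0.1$, which is $\tau\approx4.89$,
\[
H(k+0.06)=\log\frac{\Phi(0.45)}{\Phi(0.35)}<\log\frac{0.674}{0.636}<0.06,
\qquad s_2(0.1,k)\le\Phi(2.05)<0.99.
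\]
So $s_1$ hires no $r<-0.06$, while $b(k)>0.1$. By \eqref{eq:sand},
\[
D(k)<-\int_{-0.06}^{0.1}(p(r)-\beta)f(r)\,dr.
\]
The integrand is a positive multiple of $\sinh(r/2)\exp(-(r+\log99)^2/8)$. On this interval the exponential factor varies by a ratio below $1.21$. Meanwhile $\int_0^{0.1}\sinh(r/2)\,dr$ is more than $25/9$ times $\int_0^{0.06}\sinh(r/2)\,dr$. Hence $D(k)<0$ although $k>k_0$. By Proposition \ref{prop:red}, profits are equal at three or more levels of prejudice. Every hypothesis of Jin's theorem holds here except his Assumption 3.9.

\section{Closing Remarks}\label{sec:close}

Whether one threshold of prejudice separates the two algorithms depends on how costly a bad hire is. For standard r\'esum\'es we found the exact range of costs for three classes of interviews. Outside that range, a rise in prejudice can restore the advantage of bias reversal after it has been lost.

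Two questions remain. We do not know whether Gaussian signals can produce more than three switches. It would also be useful to know which forms of dependence, between Assumption \ref{as}(b) and the construction in Proposition \ref{prop:dep}, preserve a positive value of $\beta^\star$.

\section*{Appendix}

We use two published facts. The convolution of two log-concave functions on $\mathbb R$ is log-concave (Pr\'ekopa, 1973). The normal hazard rate $\lambda$ is convex on $\mathbb R$, with $0<\lambda'<1$ (Sampford, 1953). We also recall that $\Phi$ is log-concave, that $\lambda(t)>\max(t,0)$, and that $\lambda(t)-t\to0$ as $t\to\infty$. In particular $2\lambda(t)-t>|t|$, so the minimum $K$ is attained and positive.

\subsection*{Appendix A: Proofs from Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) We have $e^{H(z)}=\E[e^Z\mid Z>z,Q=0]$. This is continuous and nondecreasing, exceeds $e^z$, and tends to $\E[e^Z\mid Q=0]=1$ as $z\to-\infty$. For $z>\uz$ the conditioning removes a lower tail of positive probability, so it exceeds $1$.

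(ii) The score $s_2$ is continuous and equals $1$ when $k-r\le\uz$. When $k-r>\uz$, both survival functions are strictly decreasing and $S_q>S_u$. There, by \eqref{eq:s2}, $s_2$ is strictly increasing in $r$ and strictly decreasing in $k$. It lies between $S_u(k-r)$ and $S_q(k-r)$, so it has limits $0$ and $1$ in each variable. Thus $s_2=\beta$ has exactly one solution in either variable given the other. This defines a strictly increasing bijection $b$ of $\mathbb R$, which is necessarily continuous.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
We have $\Psi=S_q-e^zS_u$ and $\Psi'=-e^zS_u$. Therefore
\begin{equation}\label{eq:psi}
(\log\Psi)'=-\frac1{e^M-1},
\end{equation}
which gives the equivalence. The function $\Psi$ is the convolution of $g_q$ with the log-concave function $(1-e^z)_+$, which gives the second claim. For the Gaussian interview,
\begin{equation}\label{eq:gauss}
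S_q(z)=\Phi\Bigl(\frac d2-\frac zd\Bigr),\qquad S_u(z)=\Phi\Bigl(-\frac d2-\frac zd\Bigr),\qquad
H(z)=\int_{z/d-d/2}^{z/d+d/2}\lambda(t)\,dt.
\end{equation}
So $M(z)$ is the integral of $\lambda(t)-t$ over the same interval, and this decreases strictly to $0$.
\end{proof}

\subsection*{Appendix B: Proofs from Section \ref{sec:profits}}

\begin{proof}[Proof of Proposition \ref{prop:red}]
(i) By \eqref{eq:s1}, the set hired by $s_1$ contains $(0,\infty)$ and grows with $k$. Hence $U_1$ is nonincreasing. Also $U_2=V\circ b$ is nondecreasing up to $k_0$. As $k\to-\infty$, each $r<0$ is eventually rejected by $s_1$, so $D\to V(-\infty)-V(0)<0$.

Since $s_2(0,k_0)=\beta<1$, we have $k_0>\uz$ and $a:=H(k_0)>0$. For $-a<r\le0$ we get $r+H(k_0-r)\ge r+a>0$. By \eqref{eq:sand}, $U_1(k_0)\le V(-a)<V(0)=U_2(k_0)$.

(ii) This follows from \eqref{eq:s1} and $M>0$.

(iii) By (ii), for $k\ge\max(k_0,0)$,
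\begin{equation}\label{eq:tail}
D(k)=V(b(k))+\beta-\pi,
\end{equation}
where $V(b(k))$ is positive and tends to $0$. So $D$ is eventually positive exactly when $\pi\le\beta$, and it is then positive on this whole range. Together with (i), this proves the claim about three switches.

Suppose the ranking switches once. Then $\pi\le\beta$. Moreover $\ok\le k_0$, because $D(k_0)>0$ and $s_2$ rejects a positive mass for all $k\ge k_0$. So $D>0$ beyond $k_0$.

Conversely, the stated conditions give $D>0$ on $[k_0,\infty)$. By (i), there are $\uk\le\ok\le k_0$ with $D<0$ below $\uk$, $D=0$ on $(\uk,\ok)$, and $D>0$ above $\ok$. On the middle interval, the nondecreasing functions $U_2$ and $-U_1$ have a constant sum, so $V\circ b$ is constant. This forces $b(k)\le\ur$, so $s_2$ hires almost everyone and $U_1=U_2=\pi-\beta$. Since $s_1$ rejects only values $r\le0$, it too hires almost everyone.

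(iv) If $\ur=-\infty$, then $s_2$ always rejects a positive mass, so the middle interval is empty. If the interview is strictly monotone, then for each $k$ at most one $r$ has $s_1(r,k)=\beta$. Dominated convergence makes $U_1$ continuous, and $U_2=V\circ b$ is always continuous.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trade}]
Write $b=b(k)>0$, $z=k-b<-b$, $a=H(z)$ and $y=S_q(z)$. Then $S_u(z)=ye^{-a}$, and $s_2(b,k)=\beta$ becomes
\begin{equation}\label{eq:y}
\beta=y\bigl[p(b)+(1-p(b))e^{-a}\bigr].
\end{equation}
As $\beta<1$, we have $z>\uz$, so $a>0$ and $y<1$. For $-a<r\le0$ we have $k-r>z$, and hence $r+H(k-r)\ge r+a>0$. Thus $s_1$ hires every $r>-a$. By \eqref{eq:y}, it remains to show that $y>y_j(a,b)$.

For any interview,
\[
1-y=\int_{-\infty}^ze^tg_u(t)\,dt<e^{-b}(1-ye^{-a}),
\]
which rearranges to $y>y_0(a,b)$.

For a monotone interview, put $\ell=-\log y$. Note that $g_q/S_q=e^{-M}g_u/S_u$ and $M(z)=a-z>a+b$. Therefore
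\[
\ell=\int_{-\infty}^z\frac{g_q}{S_q}\le e^{-M(z)}\int_{-\infty}^z\frac{g_u}{S_u}<e^{-a-b}(\ell+a).
\]
So $\ell<a/(e^{a+b}-1)$, which is $y>y_1(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:resume}]
The inequality in \eqref{eq:crit} is equivalent to $V(-a)\le V(b)$.

Suppose \eqref{eq:crit} holds. Let $k_0<k<0$ and take $a$ from Lemma \ref{lem:trade}. Since $\cE_j$ is open, it contains $(a,b')$ for some $b'>b(k)$. Then
\[
U_1(k)\le V(-a)\le V(b')<V(b(k))=U_2(k),
\]
and Proposition \ref{prop:red}(iii) applies.

Now suppose $(a,b)\in\cE_j$ and $V(-a)>V(b)$. Choose $b'>b$ with $(a,b')\in\cE_j$, and then $k\in(b-b',0)$. Choose $a'>a$ so close to $a$ that
\[
V(-a')>V(b),\qquad k+a'-a<0.
\]
Put $y=y_j(a,b')$. We construct an interview with $b(k)>0$ and $D(k)<0$.

\emph{Step 1: an extremal law.} We define a variable $Z^0\le a$ whose law given $Q=1$ has density $e^z$ with respect to its law given $Q=0$. Give the point $a$ mass $y$ when $Q=1$ and mass $ye^{-a}$ when $Q=0$.

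If $j=0$, put the remaining mass at $-b'$. The definition of $y_0$ gives $1-y=e^{-b'}(1-ye^{-a})$, as required.

If $j=1$, let $\mu=a+b'$ and spread the remaining mass over $[-\mu,-b']$, with survival functions
\[
S^0_q(z)=\exp\Bigl(-\frac{z+\mu}{e^\mu-1}\Bigr),\qquad S^0_u(z)=e^{-(z+\mu)}S^0_q(z).
\]
Both equal $1$ at $-\mu$, and they equal $y$ and $ye^{-a}$ at $-b'$. Their hazard rates are $1/(e^\mu-1)$ and $e^\mu/(e^\mu-1)$, so the ratio of the densities is $e^z$. The associated function $M^0$ equals $-z$ below $-\mu$, equals $\mu$ on $[-\mu,-b']$, and equals $a-z$ on $[-b',a)$. It is nonincreasing. Identity \eqref{eq:psi} holds on $(-\infty,a)$ and $\Psi^0$ vanishes elsewhere, so $\Psi^0$ is log-concave.

\emph{Step 2: smoothing.} Let $W$ be a Gaussian interview of strength $d$, independent of $Z^0$ given $Q$, and put $Z=Z^0+W$. The densities of $Z$ are smooth and positive, and they satisfy $g_q=e^zg_u$. So $Z$ is an interview.

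If $j=1$, then $\Psi$ is the convolution of the bounded log-concave function $\Psi^0$ with a normal density. It is therefore positive, log-concave and real analytic. Its limits at $-\infty$ and $+\infty$ are $1$ and $0$, so $(\log\Psi)'$ is not constant. A nonincreasing, nonconstant analytic function is strictly decreasing. By \eqref{eq:psi}, $Z$ is strictly monotone.

\emph{Step 3: the profit of $s_2$.} We have $k-b\in(-b',a)$. As $d\to0$, therefore, $S_q(k-b)\to y$ and $S_u(k-b)\to ye^{-a}$. Hence
\[
s_2(b,k)\to y\bigl[p(b)+(1-p(b))e^{-a}\bigr]\le T_j(a,b')<\beta.
\]
For small $d$ this gives $b(k)>b$, so $k>k_0$ and $U_2(k)<V(b)$.

\emph{Step 4: the profit of $s_1$.} Mark the functions associated with $W$ by a superscript. By Lemma \ref{lem:mono}, $t+H^W(z-t)$ is increasing in $t$. Since $Z^0\le a$,
\[
S_q(z)=\E\bigl[e^{Z^0+H^W(z-Z^0)}S_u^W(z-Z^0)\bigm|Q=0\bigr]\le e^{a+H^W(z-a)}S_u(z).
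\]
For all $r\le-a'$ it follows that
\[
r+H(k-r)\le(r+a)+H^W(k-r-a)\le(a-a')+H^W(k+a'-a).
\]
The last term tends to $0$ as $d\to0$, because $k+a'-a<0$. So for small $d$, algorithm $s_1$ hires no $r\le-a'$. By \eqref{eq:sand}, $U_1(k)\ge V(-a')>V(b)>U_2(k)$. Proposition \ref{prop:red}(iii) gives at least three switches.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bal}]
Bayes' rule gives $(p(r)-\beta)f(r)=\beta(1-\pi)(e^r-1)f_u(r)$. With $w(r):=e^{r/2}f_u(r)$, we obtain
\begin{equation}\label{eq:bal}
V(a)-V(-a)=2\beta(1-\pi)\int_0^a\sinh(t/2)\,[w(-t)-w(t)]\,dt.
\end{equation}
For $0\le t<-\ur$, let $\chi(t)=\log w(-t)-\log w(t)$. Then $-\chi'(t)=(\log w)'(t)+(\log w)'(-t)$. The right side is even and convex in $t$, so it is nondecreasing for $t\ge0$. Thus $\chi$ is concave with $\chi(0)=0$, and once negative it stays negative. For $t\ge-\ur$ the integrand in \eqref{eq:bal} is negative, since $w(-t)=0$.

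So \eqref{eq:bal} is first nondecreasing and then nonincreasing in $a$, where either phase may be absent. It starts at $0$ and tends to $\beta-\pi\ge0$. Hence it is nonnegative.

For a standard signal, $R$ is an increasing affine function of $\Theta$. In the Gaussian case $(\log f_u)'$ is affine. In the gamma case with shape $\alpha\ge1$, it is $(\alpha-1)/(r-\ur)$ plus a constant. Both are convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Both factors of $T_j(a,b)$ increase in $b$. Suppose $T_j(a,a)\ge\beta$ for all $a>0$. Then each $(a,b)\in\cE_j$ has $b<a$, and balance gives $V(-a)\le V(a)<V(b)$. So Theorem \ref{thm:resume} applies. For the first two classes it therefore suffices to bound $T_j(a,a)$.

\emph{All interviews.} Let $\beta\le1/2$ and $t=e^a$. Then
\[
T_0(a,a)=\frac{\beta t^2+1-\beta}{\beta t^2+t+1-\beta},
\]
and so
\[
\frac{T_0(a,a)}{1-T_0(a,a)}=\beta t+\frac{1-\beta}t\ge2\sqrt{\beta(1-\beta)}\ge2\beta\ge\frac\beta{1-\beta}.
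\]

\emph{Monotone interviews.} By the previous case we may assume $1/2\le\beta\le e^{-1/2}$. Then $1-p(a)\le1/(1+e^a)$. Concavity of the logarithm gives
\begin{align*}
-\log T_1(a,a)&\le\frac a{e^{2a}-1}+a(1-p(a))\\
&\le\frac a{e^{2a}-1}+\frac a{e^a+1}=\frac a{2\sinh a}<\frac12.
\end{align*}
Hence $T_1(a,a)>e^{-1/2}\ge\beta$.

\emph{Gaussian interviews.} Let $\beta\le\Phi(K)$. Log-concavity of $\Phi$ gives the middle inequality in
\[
\beta\,\Phi(-K-\tfrac d2)\le\Phi(K)\Phi(-K-\tfrac d2)\le\Phi(-K)\Phi(K-\tfrac d2)\le(1-\beta)\Phi(K-\tfrac d2).
\]
By \eqref{eq:gauss}, this says
\begin{equation}\label{eq:dK}
s_2(0,-dK)=\beta S_q(-dK)+(1-\beta)S_u(-dK)\ge\beta.
\end{equation}
So $k_0\ge-dK$. Let $k>k_0$ and put $a=k+dK>0$. Since $p(a)>\beta$ and $S_q>S_u$, inequality \eqref{eq:dK} gives $s_2(a,k)>\beta$. Thus $0<b(k)<a$.

Next, convexity of $\lambda$ and the definition of $K$ give
\[
H(z)\ge d\,\lambda(z/d)\ge\frac{z+dK}2.
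\]
Hence $r+H(k-r)\ge(r+a)/2$, and $s_1$ hires every $r>-a$. Therefore
\[
U_1(k)\le V(-a)\le V(a)<V(b(k))=U_2(k),
\]
and Proposition \ref{prop:red}(iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The density $f$ is continuous and positive at $0$, and $p'(0)=\beta(1-\beta)$. For fixed $\rho>1$ and $a\downarrow0$,
\begin{equation}\label{eq:local}
V(-a)-V(\rho a)=\tfrac12\beta(1-\beta)f(0)(\rho^2-1)a^2+o(a^2),
\end{equation}
which is positive for small $a$.

\emph{The first two classes.} As $a\downarrow0$,
\[
T_0(a,\rho a)\to\frac\rho{1+\rho},\qquad T_1(a,\rho a)\to e^{-1/(1+\rho)}.
\]
At $\rho=1$ these limits are the two values of $\beta^\star$. If $\beta>\beta^\star$, we can fix $\rho>1$ so that $(a,\rho a)\in\cE_j$ for all small $a$. By \eqref{eq:local}, condition \eqref{eq:crit} fails, and Theorem \ref{thm:resume} supplies the interview.

\emph{Gaussian interviews.} Let $\zeta$ satisfy $2\lambda(\zeta)-\zeta=K$. Since $\beta>\Phi(K)$, we can fix $\rho>1$ with $\Phi((1+\rho)\lambda(\zeta)-\zeta)<\beta$. For the interview of strength $d$, put $a=H(d\zeta)$ and $k=d\zeta-a$. By \eqref{eq:gauss}, $a/d\to\lambda(\zeta)$ as $d\to0$.

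We have $s_1(-a,k)=\beta$, so strict monotonicity gives $U_1(k)=V(-a)$. On the other hand,
\[
s_2(\rho a,k)\le S_q(k-\rho a)=\Phi\Bigl(\frac d2+(1+\rho)\frac ad-\zeta\Bigr)<\beta
\]
for small $d$. So $b(k)>\rho a$, and in particular $k>k_0$. By \eqref{eq:local}, $U_2(k)<V(\rho a)<V(-a)=U_1(k)$ for small $d$. Proposition \ref{prop:red}(iii) gives at least three switches.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In both parts $\E[p(R)]=\pi\le\beta$ forces $\ur<0$, and Assumption \ref{as} holds. The r\'esum\'e is balanced by Lemma \ref{lem:bal}; in (i), note that $R$ is Gaussian given $Q$.

In (i), the interview is Gaussian and $\ur=-\infty$. Theorem \ref{thm:main} and Proposition \ref{prop:red}(iv) give the claim. In (ii), $Z$ is affine in $\Gamma$, so $g_q$ is log-concave. The interview is monotone by Lemma \ref{lem:mono}, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interview}]
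Condition \eqref{eq:int} says that $s_2(0,k_1)\ge\beta$, that is, $k_1\le k_0$.

(i) For $k>k_0\ge k_1$ we have $k+M>0$ everywhere, so $s_1$ hires everyone. Thus \eqref{eq:tail} holds on all of $(k_0,\infty)$. There $D$ decreases continuously and strictly from $V(0)-V(-\infty)>0$ to $\beta-\pi$. Both claims follow, using Proposition \ref{prop:red}(iii) for the first.

(ii) Now $k_0<k_1$. Since $M(z)\ge-z$, the function $M$ is a decreasing bijection from $\mathbb R$ onto $(-k_1,\infty)$. For $k<k_1$, formula \eqref{eq:s1} shows that $s_1$ hires exactly those $r>-a(k)$, where $a(k)=M^{-1}(-k)-k$. Note that $a(k)\to\infty$ as $k\uparrow k_1$.

We can therefore choose $k^{1}<\dots<k^{N+1}$ in $(k_0,k_1)$ so that $a_i=a(k^i)$ and $b_i=b(k^i)$ are positive and strictly increasing in $i$. These numbers do not depend on $f$, and
\[
D(k^i)=-\int_{-a_i}^{b_i}(p-\beta)f.
\]
Put $a_0=b_0=0$ and start from a normal density. For $i=1,\dots,N+1$ in turn, add a smooth nonnegative bump supported in $(b_{i-1},b_i)$ if $i$ is odd, and in $(-a_i,-a_{i-1})$ if $i$ is even. A large enough bump makes the $i$th integral positive for odd $i$ and negative for even $i$. It leaves the earlier integrals unchanged.

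The function $p-\pi$ takes both signs outside $[-a_{N+1},b_{N+1}]$. So at most one more bump, placed outside this interval, achieves $\int(p-\pi)f=0$. Normalizing $f$ gives a r\'esum\'e with prior $\pi$ for which the signs of $D(k^i)$ alternate.

Finally, a Gaussian interview has $k_1=0$ and $S_u(0)=1-S_q(0)>0$. So \eqref{eq:int} reduces to $\beta\le1-\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dep}]
Fix $b>0$ with $p(b)<(1-\beta/2)\beta+(\beta/2)p(1)$. Then fix $\varepsilon\in(0,1)$ so small that
\begin{equation}\label{eq:eps}
p(b)<(1-\beta/2)p(-\varepsilon)+(\beta/2)p(1),\qquad V(-3\varepsilon)>V(b).
\end{equation}

\emph{Step 1: the signals.} Let $\sigma>0$. For $\eta\in\mathbb R$, let $P_\eta$ be the mixture of $N(\eta-\varepsilon,\sigma^2)$ and $N(\eta+1,\sigma^2)$ with weights in the ratio $1:e^{\eta(1+\varepsilon)/\sigma^2}$. Its density at $y$ is proportional to $e^{\eta y/\sigma^2}$ times that of $P_0$. So the family has strictly monotone likelihood ratios. With $Y\sim P_\eta$, the equation $p(r(\eta))=\E_\eta[p(Y)]$ defines an increasing homeomorphism $r(\cdot)$ of $\mathbb R$.

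Draw $\Theta$ from $f$. Given $\Theta=r(\eta)$, draw $Y$ from $P_\eta$, and then let $Q=1$ with probability $p(Y)$. Set $\Gamma=Y-\Theta$. Then $R=\Theta$ and $\kappa=p(\Theta+\Gamma)$, so the likelihood ratio is proportional to $e^{\theta+\gamma}$. The scores at $r=r(\eta)$ are
\[
s_1=\E_\eta[p(Y)\mid Y>k],\qquad s_2=P_\eta(Y>k).
\]
Both are continuous. Both are strictly increasing in $r$, by the likelihood ratio ordering.

\emph{Step 2: three of the four signs.} The score $s_2$ is strictly decreasing in $k$ and has limits $0$ and $1$ in each variable. So the conclusion of Lemma \ref{lem:basic}(ii) still holds, and $k_0$ is defined. Also $s_1>\max(p(r),p(k))$, so \eqref{eq:sand} and \eqref{eq:tail} still hold, and $D>0$ for large $k$. As $k\to-\infty$ we have $s_1\to p(r)$, so $D\to V(-\infty)-V(0)<0$. At $k_0$, algorithm $s_1$ hires a neighborhood of $r=0$, so $D(k_0)>0$.

\emph{Step 3: the remaining sign.} Fix $k=-\varepsilon/2$ and let $\sigma\to0$.

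First take $\eta=-\varepsilon$. The upper component has weight at most $\exp(-\varepsilon(1+\varepsilon)/\sigma^2)$, so $r(\eta)\to-2\varepsilon$. The lower component gives $\{Y>k\}$ probability $\exp(-(9\varepsilon^2/8+o(1))/\sigma^2)$. Since $9\varepsilon^2/8<\varepsilon(1+\varepsilon)$, the lower component dominates on this event, and the law of $Y$ given $Y>k$ concentrates at $k$. Hence $s_1\to p(k)<\beta$. For small $\sigma$, monotonicity shows that $s_1$ hires no $r<-3\varepsilon$.

Next take the $\eta$ at which the upper component has weight $\beta/2$. Then $\eta=O(\sigma^2)$, so
\[
s_2\to\beta/2<\beta,\qquad p(r(\eta))\to(1-\beta/2)p(-\varepsilon)+(\beta/2)p(1)>p(b).
\]
For small $\sigma$ this gives $b(k)>b$, and so $k>k_0$. By \eqref{eq:sand} and \eqref{eq:eps},
\[
U_2(k)<V(b)<V(-3\varepsilon)\le U_1(k).
\]
Together with Step 2, this gives the signs $-,+,-,+$.
\end{proof}

\end{document}
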